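# Tight Approximation Bounds for Pricing Problems with Buyer Preselection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the buyer preselection problem, a seller with $m$ items decides which of $n$ buyers to admit, and sets item prices at which every admitted buyer can be given a bundle of maximum utility. For combinatorial valuations accessed through value and demand oracles, Bilò, Flammini, Monaco, and Moscardelli (2022) obtained approximation ratios of $n$ for social welfare and $O(n\log m)$ for revenue. They also ruled out the ratio $n^{1-\epsilon}$ unless $\mathsf P=\mathsf{NP}$. We replace these bounds with tight ones.

Let $n\le\sqrt m/2$ and $\tau=\frac{n+1}{2}\ln\frac{m}{n^2}$. For revenue, we give a deterministic polynomial time algorithm with ratio $\tau+4n$. Unless $\mathsf P=\mathsf{NP}$, the ratio $\tau-4n-\epsilon\ln m$ is impossible for revenue, for every $\epsilon>0$, and the ratio $n-1/m$ is impossible for social welfare. For larger $n$, polynomial in $m$, the best ratio is $\Theta(\sqrt m)$ for both objectives under the same assumption.

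The lower bounds use general monotone valuations with polynomial time oracles, and allow any efficiently computable dependence of $n$ on $m$ in these ranges. They have unconditional versions in terms of oracle queries, and they also hold without preselection. In particular, they settle two open problems of Bilò et al. Unless $\mathsf P=\mathsf{NP}$, the best ratio for the revenue from one buyer is asymptotically $\ln m$, and pricing with $k$ buyers admits no constant ratio below $k$.

## 1. Introduction

A seller who posts item prices would like every customer to obtain a bundle she likes best at those prices. This requirement, called *market envy-freeness*, can be costly when supply is limited, because one buyer of little value may block a much larger sale. Bilò et al. (2022) therefore allow the seller to *preselect* the buyers who take part in the market, and impose envy-freeness only for them.

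Their algorithm for the resulting problem admits a single buyer. For revenue, its analysis loses a factor of $n$ for discarding the other buyers. It loses a further factor of $O(\log m)$ because item prices cannot always extract a buyer's full value. The following example shows both effects.

**Example 1.** Let $H_k=1+\frac12+\dots+\frac1k$, let $n$ divide $m$, and let every buyer value a bundle $X$ at $H_{|X|}$. An equal division of the items has total value $nH_{m/n}$. A buyer who chooses $k$ items pays at most $1/k$ for each, since otherwise she would give one up. Hence a single buyer pays at most $1$.

In this market, however, the factor $n$ is easy to avoid. The seller can price all items at $1$ and sell one to each buyer.

This raises the question of whether the two losses multiply for *every* efficient algorithm, or whether a ratio such as $O(n+\log m)$ is possible. We show that they do multiply, but only on half of the logarithm. For a fixed number of buyers and assuming $\mathsf P\ne\mathsf{NP}$, the best ratio is asymptotically $\frac{n+1}{2}\ln m$.

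### 1.1 Our Contribution

We study buyer preselection under market envy-freeness, for combinatorial valuations given by value and demand oracles. Throughout the paper,

$$\tau=\tau(n,m)=\frac{n+1}{2}\ln\frac{m}{n^2}=(n+1)\ln\frac{\sqrt m}{n}.$$

Our results are summarized in Table 1.

| Buyers | Objective | Negative results (ratio ruled out) | Positive results (Theorem 11) |
|---|---|---|---|
| $n\le\sqrt m/2$ | Social welfare | $n-1/m$ (Theorem 3) | $n$ (known) |
| $n\le\sqrt m/2$ | Revenue | $\tau-4n-\epsilon\ln m$ and $\frac n8\ln\frac m{n^2}$ (Theorem 3) | $\tau+4n$ |
| $n>\sqrt m/2$ | Social welfare | $c\sqrt m$ (Corollary 12) | $2\sqrt m+1$ |
| $n>\sqrt m/2$ | Revenue | $c\sqrt m$ (Corollary 12) | $2\sqrt m+\ln m+2$ |

Table 1: Results for the buyer preselection problem. Here $\epsilon>0$ is arbitrary and $c>0$ is an absolute constant. Negative results assume $\mathsf P\neq\mathsf{NP}$ and that $n$ is a polynomially bounded, efficiently computable function of $m$.

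The bounds match up to constant factors in every row. For revenue, their leading constants also match whenever $n=o(\sqrt m)$. Theorem 4 gives corresponding lower bounds on the number of oracle queries. These apply to randomized algorithms and need no complexity assumption.

The negative results also hold when preselection is not allowed. For one buyer, Bilò et al. (2022) proved that revenue maximization is NP-hard and asked how far the logarithmic approximation can be improved. We rule out the ratio $(1-\epsilon)\ln m$ unless $\mathsf P=\mathsf{NP}$, while $\ln m+2$ is achievable (Corollary 13). They also conjectured that pricing with $k$ buyers is NP-hard to approximate within any factor below $k$, and proved this for $k=2$. We prove it for every $k$ (Theorems 3 and 14).

#### 1.1.1 Comparison with the Closest Results

To our knowledge, the bounds of Bilò et al. (2022, Theorems 6 and 10) were the best known for buyer preselection. Their $n^{1-\epsilon}$ lower bound holds even for single-minded buyers. Ours concern the general problem, and we claim no improved hardness for that special case. From the proof of their Theorem 9 we take the idea of making a satisfying assignment correspond to a bundle whose whole value can be extracted.

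Cheung and Swamy (2008) obtain envy-free prices for single-minded buyers from the dual of the welfare linear program with lowered supplies. They bound the revenue by a telescoping sum over the supplies. Elbassioni, Fouz, and Swamy (2010) extend this method to general valuations, in a model where a winner need not receive a bundle of maximum utility. Our algorithm follows the same method. The difference is that we use *fractional* supplies between about $1/m$ and $1$, with a rounding loss that tends to $1$ as the supply decreases. This dependence yields the coefficient $\frac{n+1}2$, and it avoids a logarithmic factor in the $O(\sqrt m)$ bound.

### 1.2 Related Work

The algorithmic study of envy-free revenue maximization was initiated by Guruswami et al. (2005). Balcan, Blum, and Mansour (2008) give an $O(\log m)$-approximation for one buyer with an arbitrary valuation. The harmonic valuation of Example 1 is the standard example separating revenue from welfare in that setting, and we use it as a building block. Feldman, Gravin, and Lucier (2016) show that, when all buyers must be satisfied, stable item prices may lose a factor linear in $m$ in welfare.

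For the allocation problem without prices, demand queries give a $\min\{n,O(\sqrt m)\}$-approximation (Blumrosen & Nisan, 2009). Beating the factor $n$ requires exponential communication when $n\le m^{1/2-\epsilon}$ (Nisan, 2002). Our upper bound for social welfare is a direct combination of standard rounding with the duality between allocations and prices (Bikhchandani & Mamer, 1997). The four-item gadget in our lower bounds is a variant of a familiar two-buyer integrality gap example (see Feige & Vondrák, 2010).

## 2. Model and Definitions

We use the model of Bilò et al. (2022). We set $H_0=0$ and recall that $\ln(k+1)<H_k\le1+\ln k$ for $k\ge1$.

### 2.1 Markets and Stable Outcomes

A *market* $\Gamma=(N,M,(v_i)_{i\in N})$ has buyers $N=\{1,\dots,n\}$, a set $M$ of $m$ items, and valuations $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. A valuation is *monotone* if adding items never decreases it.

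A price vector $\mathbf p$ gives each item $e$ a price $p_e\in[0,\infty]$, and we write $p(X)=\sum_{e\in X}p_e$. The *demand set* $D_i(\mathbf p)$ consists of the bundles $X\subseteq M$ that maximize the utility $v_i(X)-p(X)$. An *outcome* consists of a price vector and pairwise disjoint bundles $X_i$, one for each buyer.

**Definition 1.** *An outcome is **market envy-free** if $X_i\in D_i(\mathbf p)$ for every buyer $i$. It is **agent envy-free** if every buyer $i$ has nonnegative utility for $X_i$ and no greater utility for any bundle $X_j$.*

Agent envy-freeness is the weaker notion, and it appears only in Section 5.

### 2.2 Pricing and Preselection Problems

The *revenue* of an outcome is $\mathsf{REV}=\sum_ip(X_i)$ and its *social welfare* is $\mathsf{SW}=\sum_iv_i(X_i)$. For $\mathsf{obj}\in\{\mathsf{REV},\mathsf{SW}\}$, the *pricing problem* asks for an envy-free outcome that maximizes $\mathsf{obj}$.

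**Definition 2.** *A **solution** is a set $N'\subseteq N$ of admitted buyers together with a market envy-free outcome of $(N',M,(v_i)_{i\in N'})$. The **buyer preselection problem** $\mathsf{BPP}_{\mathsf{obj}}$ asks for a solution that maximizes $\mathsf{obj}$.*

A solution is *$\alpha$-approximate* if its value is at least $1/\alpha$ times the optimum. Let $W(\Gamma)$ be the largest total value of an allocation, with no stability requirement. Demanded bundles have nonnegative utility, so every solution satisfies $\mathsf{REV}\le\mathsf{SW}\le W(\Gamma)$. For the same reason, all sold items have finite prices.

### 2.3 Oracles

A *value query* returns $v_i(X)$, and a *demand query* returns some member of $D_i(\mathbf p)$. Values are rational numbers with a known bound on their bit length. Polynomial time means time polynomial in $n$, $m$ and this bound.

In our NP-hardness proofs, as in those of Bilò et al., the reduction itself answers both kinds of queries in polynomial time.

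## 3. Negative Results for Market Envy-Free Outcomes

In this section we prove the following two theorems.

**Theorem 3.** *Fix $\epsilon>0$ and an integer function $n(m)$, computable in time polynomial in $m$, such that $1\le n(m)\le\sqrt m/2$ for all large $m$. Consider markets with $m$ items, $n=n(m)$ buyers and monotone valuations. Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm approximates*

1. *$\mathsf{BPP}_{\mathsf{SW}}$ or $\mathsf{BPP}_{\mathsf{REV}}$ within $n-1/m$, or*
2. *$\mathsf{BPP}_{\mathsf{REV}}$ within $\max\{\tau-4n-\epsilon\ln m,\ \frac n8\ln\frac m{n^2}\}$.*

*The same bounds hold for the pricing problem under market envy-freeness.*

For positive integers $n,\nu\le\sqrt m/2$, define

$$\alpha_{\mathsf{SW}}=n-\frac1m,\qquad 
\alpha_{\mathsf{REV}}=\max\Big\{n-\frac1m,\ \ \tau-4n-\ln\nu,\ \ \frac n8\ln\frac m{n^2}\Big\}.$$

**Theorem 4.** *Let $n,\nu\le\sqrt m/2$ be positive integers and let $\mathsf{obj}\in\{\mathsf{REV},\mathsf{SW}\}$. Suppose that a randomized algorithm returns an $\alpha_{\mathsf{obj}}$-approximate solution of $\mathsf{BPP}_{\mathsf{obj}}$ with probability at least $2/3$ on every market with $n$ buyers, $m$ items and monotone valuations. Then it makes at least $2^\nu/(3m)$ queries in the worst case.*

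Both theorems use one family of markets, which we describe first.

### 3.1 The Hard Markets

Fix positive integers $n,\nu\le\sqrt m/2$. Take $\nu$ boolean variables, and identify an assignment with the set of the $\nu$ literals that it makes true. Let $\mathcal A$ be the set of all assignments. We define a market $\Gamma_{\mathcal B}$ for every set $\mathcal B\subseteq\mathcal A$, whose members we call *bad*.

The construction has integer parameters $L\ge1$ and $K\ge0$. We put $T=3nK+1$ and require

$$2nL\le\sqrt m,\qquad 2\nu T\le\sqrt m. \tag{1}$$

Let $\delta=m^{-3}$ and $\beta=nL\delta$. By (1) we have $(L+1)^2\le m$, and hence

$$\beta\le\frac1{2m^2}\le\frac1{2(L+1)^2}\le\frac18. \tag{2}$$

**Items.** Every buyer has $L$ *blocks*. A block is a set of items, made up of tokens and cells.

- Every block has $T$ *tokens* of its own. A token consists of $2\nu$ items, one copy of each literal.
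- Every two blocks of different buyers share one *cell*, which belongs to no other block. A cell consists of four items $e_1,e_2,e_3,e_4$.

Thus each block has $(n-1)L$ cells, and the blocks of one buyer are pairwise disjoint. By (1), the tokens use $2\nu T\cdot nL\le m/2$ items and the cells use $4\binom n2L^2\le m/2$ items. We add worthless items to reach exactly $m$.

In a cell shared by buyers $i<j$, each of the two buyers has three *pairs*:

| Buyer | Plain pair | Preferred pairs |
|---|---|---|
| $i$ | $\{e_1,e_2\}$ | $\{e_1,e_3\}$, $\{e_2,e_4\}$ |
| $j$ | $\{e_3,e_4\}$ | $\{e_1,e_4\}$, $\{e_2,e_3\}$ |

A pair of $i$ and a pair of $j$ are disjoint if and only if both are plain.

**Valuations.** Let $X$ be a bundle.

- A token is *active* in $X$ if $X$ contains that token's copy of some bad assignment. Let $a(X)$ be the number of active tokens, counted over the blocks of *all* buyers.
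- A block of buyer $i$ is *complete* in $X$ if all its tokens are active and $X$ contains a pair of $i$ in each of its cells. Let $k_i(X)$ be the number of complete blocks of $i$.
- Let $b_i(X)$ be the number of cells of these complete blocks in which $X$ contains a preferred pair of $i$.

Define

$$w_i(X)=\frac1nH_{\min\{a(X),K\}}+\big(H_{k_i(X)+1}-1\big)+\delta\,b_i(X),
\qquad V=\frac1nH_K+H_{L+1}-1 .$$

Call $X$ a *prize* for $i$ if it contains some assignment, bad or not, in every token of $i$'s blocks, and the plain pair of $i$ in every cell of $i$'s blocks. The valuation of buyer $i$ is

$$v_i(X)=\begin{cases}\max\{w_i(X),V\}&\text{if $X$ is a prize for $i$,}\\ w_i(X)&\text{otherwise.}\end{cases}$$

The quantities $a,k_i,b_i$ are monotone, and supersets of prizes are prizes. Hence $v_i$ is monotone. Moreover $v_i(\emptyset)=0$, and all values have bit length polynomial in $m$.

If some assignment is not bad, the seller can sell all $n$ prizes at their full value.

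**Lemma 5.** *If $\mathcal B\ne\mathcal A$, then $\Gamma_{\mathcal B}$ has a solution that admits all buyers and has $\mathsf{REV}=\mathsf{SW}=nV$.*

*Proof.* Take $z\in\mathcal A\setminus\mathcal B$. Let $X_i$ consist of the copy of $z$ in every token of $i$'s blocks and of all plain pairs of $i$. These bundles are pairwise disjoint prizes. Price each item of $X_i$ at $V/|X_i|$ and each unsold item at $\infty$.

A bundle $X$ of finite price has no active token, so $w_i(X)=0$. Such a bundle is a prize for $i$ only if it contains $X_i$, in which case it costs at least $V$. Thus no bundle gives buyer $i$ positive utility, while $v_i(X_i)=p(X_i)=V$. $\square$

Now suppose that $\mathcal B=\mathcal A$. A prize $X$ for $i$ then has $k_i(X)=L$ and $a(X)\ge K$, so $w_i(X)\ge V$. Therefore $v_i=w_i$. In any solution, every admitted buyer $i$ satisfies

$$p(X_i)-p(Y)\le w_i(X_i)-w_i(Y)\qquad\text{for all }Y\subseteq M. \tag{3}$$

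Call an admitted buyer $i$ *large* if $k_i(X_i)\ge1$.

**Lemma 6.** *Every solution of $\Gamma_{\mathcal A}$ has at most one large buyer.*

*Proof.* Suppose that $i<j$ are large. Let $C$ be the cell shared by a block of $i$ that is complete in $X_i$ and a block of $j$ that is complete in $X_j$. The two bundles are disjoint, so $X_i\cap C=\{e_1,e_2\}$ and $X_j\cap C=\{e_3,e_4\}$. In particular, $p(C)$ is finite.

If either buyer replaces her plain pair in $C$ with a preferred pair, her value rises by $\delta$. By (3), each of her preferred pairs costs at least $\delta$ more than her plain pair. Her two preferred pairs partition $C$, so

$$p(C)\ge2p(\{e_1,e_2\})+2\delta\qquad\text{and}\qquad p(C)\ge2p(\{e_3,e_4\})+2\delta .$$

Adding these gives $2p(C)\ge2p(C)+4\delta$, a contradiction. $\square$

The next lemma bounds the total payment of all buyers. Its main point is that the bundle of a large buyer contains cheap tokens, and these limit what anyone else is willing to pay.

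**Lemma 7.** *Every solution of $\Gamma_{\mathcal A}$ has $\mathsf{REV}\le1$.*

*Proof.* Suppose first that no buyer is large. Consider an admitted buyer $i$ and let $a=a(X_i)$. Removing from $X_i$ the items outside its active tokens does not change its value, so by (3) these items have price $0$. If $a\ge1$, removing the items of one active token lowers the value by at most $1/(na)$. By (3), the part of $X_i$ in each active token costs at most $1/(na)$. Hence $p(X_i)\le1/n$, and $\mathsf{REV}\le1$.

Otherwise, by Lemma 6, there is exactly one large buyer $i$. Let $k=k_i(X_i)$ and $P=p(X_i)$. Among the $kT$ tokens of her complete blocks, choose the $K$ whose intersections with $X_i$ are cheapest. Let $Y$ be the union of these intersections. Then

$$p(Y)\le\frac{K}{kT}P\le\frac P{3nk},\qquad w_j(Y)\ge\frac1nH_K\quad\text{for all }j\in N.$$

Every other admitted buyer $j$ has $w_j(X_j)\le H_K/n$, so (3) gives $p(X_j)\le p(Y)$. Therefore

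$$\mathsf{REV}\le P\Big(1+\frac{n-1}{3nk}\Big). \tag{4}$$

We distinguish two cases.

- Suppose that $k=1$. Then $w_i(X_i)\le H_K/n+\frac12+\beta$. By (3) and (2),
$$P\Big(1-\frac1{3n}\Big)\le P-p(Y)\le\frac12+\beta\le\frac58 .$$
Together with (4), this gives $\mathsf{REV}\le\frac58\cdot\frac{4n-1}{3n-1}\le\frac58\cdot\frac32<1$.

- Suppose that $k\ge2$. As long as one complete block remains, there are at least $T>K$ active tokens, so the first term of $w_i$ equals $H_K/n$. Hence removing the items outside the complete blocks does not change the value of $X_i$. Removing the items of one complete block lowers it by at most $\frac1{k+1}+\beta$. By (3), $P\le k(\frac1{k+1}+\beta)$. Using (4), (2) and $k\le L$, we get
$$\mathsf{REV}\le\Big(k+\frac13\Big)\Big(\frac1{k+1}+\beta\Big)\le\frac{k+\frac13}{k+1}+\frac1{2(k+1)}<1 .\qquad\square$$

It remains to choose the parameters.

**Lemma 8.** *Let $\mathsf{obj}\in\{\mathsf{REV},\mathsf{SW}\}$. For one of the two choices of $L$, $K$ and $\theta$ below, condition (1) holds and so do the following statements.*

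1. *Every solution of $\Gamma_{\mathcal A}$ has objective value at most $\theta$.*
2. *If $\mathcal B\ne\mathcal A$, some solution of $\Gamma_{\mathcal B}$ admits all buyers and has objective value greater than $\alpha_{\mathsf{obj}}\theta$.*

*The first choice is $L=1$, $K=0$ and $\theta=\frac12+\beta$. The second is $L=\lfloor\sqrt m/(2n)\rfloor$, the largest $K$ allowed by (1), and $\theta=1$.*

*Proof.* Since $n,\nu\le\sqrt m/2$, both choices are well defined and satisfy (1).

If $\alpha_{\mathsf{obj}}=n-1/m$, take the first choice. In $\Gamma_{\mathcal A}$ only a large buyer has positive value, so Lemma 6 gives $\mathsf{REV}\le\mathsf{SW}\le\theta$. The solution of Lemma 5 has value $n/2$, and by (2),

$$\frac{n/2}{\theta}=\frac n{1+2\beta}>n-2n\beta\ge n-\frac1m .$$

Otherwise $\mathsf{obj}=\mathsf{REV}$, and we take the second choice. By Lemmas 5 and 7, it suffices to show that $nV$ exceeds the last two terms in the definition of $\alpha_{\mathsf{REV}}$.

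The maximality of $K$ gives $\sqrt m<2\nu(3n(K+1)+1)\le8\nu n(K+1)$. Also $L+1>\sqrt m/(2n)$. Hence

$$nV=H_K+n(H_{L+1}-1)>\ln\frac{\sqrt m}{8\nu n}+n\ln\frac{\sqrt m}{2en}
=\tau-\ln\nu-\ln8-n\ln(2e)>\tau-\ln\nu-4n .$$

Finally, $H_{L+1}-1\ge\frac12H_L>\frac12\ln(L+1)$ and $(L+1)^2\ge2(L+1)>\sqrt m/n$. Therefore

$$nV>\frac n4\ln\frac{\sqrt m}n=\frac n8\ln\frac m{n^2}.\qquad\square$$

### 3.2 Hardness of Approximation

*Proof of Theorem 3.* We reduce from 3SAT. Let $\phi$ be a formula on $\nu$ variables. We may assume that it has at least one clause, that its clauses are distinct, and that no clause contains opposite literals.

Choose a sufficiently large $m$, polynomial in $\nu$, such that $\nu\le\min\{m^\epsilon,\sqrt m/2\}$, and let $n=n(m)$. Let $\mathcal B$ be the set of assignments that do not satisfy $\phi$. Then $\mathcal B\ne\mathcal A$ if and only if $\phi$ is satisfiable.

Use the first choice of parameters in Lemma 8 for part 1, and the second for part 2. Since $\ln\nu\le\epsilon\ln m$, the inequalities in the proof of that lemma show that $nV/\theta$ exceeds the ratio in question. An algorithm with that ratio therefore returns a value greater than $\theta$ if and only if $\phi$ is satisfiable. This is also true without preselection, because the solution of Lemma 5 admits all buyers.

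It remains to implement the oracles in polynomial time. Given prices, a cheapest assignment in a token takes the cheaper literal of each variable. To find a cheapest *bad* assignment, try each clause in turn. Fix its variables so that it is false, and take the cheaper literal of every other variable.

Applying this procedure with prices $0$ on $X$ and $1$ elsewhere decides whether a token is active in $X$. Value queries are then immediate from the definition.

For a demand query of buyer $i$, define the *net price* of a pair as its price, reduced by $\delta$ if the pair is preferred. The *filling* of a block of $i$ consists of a cheapest bad assignment in each token and a pair of $i$ of least net price in each cell. Its net price is the sum of the prices of these assignments and the net prices of these pairs. Consider the following candidate bundles:

1. for each $a=0,\dots,K$, the union of cheapest bad assignments in the $a$ tokens where they cost least;
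2. for each $k=1,\dots,L$, the union of the $k$ fillings of least net price;
3. a cheapest prize for $i$.

We claim that for every bundle $X$, some candidate has at least the utility of $X$.

- If $v_i(X)>w_i(X)$, then $X$ is a prize of value $V$, and candidate 3 suffices.
- If $v_i(X)=w_i(X)$ and $k_i(X)=0$, candidate 1 with $a=\min\{a(X),K\}$ suffices.
- If $v_i(X)=w_i(X)$ and $k_i(X)=k\ge1$, the utility of $X$ is at most $H_K/n+H_{k+1}-1$ minus the net prices of the fillings of its $k$ complete blocks. Candidate 2 with this $k$ achieves at least that much.

Hence a candidate of maximum utility answers the query. $\square$

### 3.3 Lower Bounds on the Number of Queries

*Proof of Theorem 4.* Use the parameters of Lemma 8. Let $v_i$ be the valuations of $\Gamma_{\mathcal A}$, and let $v_i^z$ be those of $\Gamma^z=\Gamma_{\mathcal A\setminus\{z\}}$. In all these markets, answer a demand query with the first demanded bundle in one fixed order of $2^M$.

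Removing $z$ from the bad set can only deactivate tokens, so $v_i^z\le v_i$. A token is deactivated in $X$ only if $z$ is the unique assignment that $X$ contains in it. There are at most $m$ tokens. Thus, for fixed $i$ and $X$, we have $v_i^z(X)=v_i(X)$ for all but at most $m$ choices of $z$.

Suppose that $X$ answers a demand query of buyer $i$ in $\Gamma_{\mathcal A}$ and that $v_i^z(X)=v_i(X)$. Since $v_i^z\le v_i$, the demand set in $\Gamma^z$ contains $X$ and is a subset of the demand set in $\Gamma_{\mathcal A}$. So $X$ is also the answer in $\Gamma^z$. Consequently, each query of either kind has different answers in $\Gamma_{\mathcal A}$ and $\Gamma^z$ for at most $m$ choices of $z$.

Assume that the algorithm always makes fewer than $2^\nu/(3m)$ queries. Choose $z$ uniformly at random, and run the algorithm on $\Gamma_{\mathcal A}$ and on $\Gamma^z$ with the same random bits. By a union bound over the queries of the first run, the two runs coincide with probability greater than $2/3$. Each run succeeds with probability at least $2/3$. So with positive probability they coincide and both succeed.

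In that event the common output is a solution of $\Gamma_{\mathcal A}$, so its value there is at most $\theta$. Its value in $\Gamma^z$ is no greater. But the optimum of $\Gamma^z$ exceeds $\alpha_{\mathsf{obj}}\theta$, a contradiction. $\square$

## 4. Positive Results for Market Envy-Free Outcomes

In this section the valuations are arbitrary, and need not be monotone. For a rational $\lambda\in(0,1]$, consider the following linear program, in which every item has supply $\lambda$ and $S$ ranges over nonempty bundles:

$$
\begin{aligned}
F(\lambda)=\max\quad&\sum_{i,S}v_i(S)\,x_{i,S}\\
\text{subject to}\quad&\sum_Sx_{i,S}\le1,&&i\in N,\\
&\sum_i\sum_{S\ni e}x_{i,S}\le\lambda,&&e\in M,\\
&x\ge0 .
\end{aligned}
$$

Its dual minimizes $\sum_iy_i+\lambda p(M)$ over $\mathbf y,\mathbf p\ge0$, subject to $y_i+p(S)\ge v_i(S)$ for all $i$ and $S$.

One demand query and one value query per buyer give a separation oracle for the dual. Hence the ellipsoid method finds, in polynomial time, an optimal dual solution and an optimal primal solution with polynomial support (Grötschel, Lovász, & Schrijver, 1988; see Nisan & Segal, 2006, for this application).

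**Lemma 9.** *Let $x$ and $(\mathbf y,\mathbf p)$ be optimal for supply $\lambda$, and let $R=\sum_{i,S}x_{i,S}\,p(S)$.*

1. *If $x_{i,S}>0$, then $S\in D_i(\mathbf p)$.*
2. *For every $\mu\in[\lambda,1]$, we have $F(\mu)\le F(\lambda)+(\mu/\lambda-1)R$.*
3. *If $\lambda<1/m$, then $\sum_{i,S}x_{i,S}<1$ and $F(\lambda)=R$.*

*Proof.* Dual feasibility and $y_i\ge0$ show that no bundle, including the empty one, gives buyer $i$ utility above $y_i$. By complementary slackness, $x_{i,S}>0$ implies $v_i(S)-p(S)=y_i$. This proves part 1.

Again by complementary slackness, the constraint of every item with positive price is tight. Hence $R=\lambda p(M)$. The pair $(\mathbf y,\mathbf p)$ remains dual feasible for supply $\mu$, so $F(\mu)\le F(\lambda)+(\mu-\lambda)p(M)$. This proves part 2.

If $\lambda<1/m$, then $\sum x_{i,S}\le\sum x_{i,S}|S|\le\lambda m<1$. All buyer constraints are therefore slack. So $\mathbf y=0$ and $F(\lambda)=\lambda p(M)=R$. $\square$

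A *packing* is a set of elements $(i,S)$ of the support of $x$ with distinct buyers and pairwise disjoint bundles. By Lemma 9, every packing gives a solution at prices $\mathbf p$, in which we admit exactly the buyers of the packing. This is the only place where preselection is used.

The next lemma is the usual split of bundles at size $\sqrt m$, with the dependence on $\lambda$ kept explicit.

**Lemma 10.** *Let $x$ be feasible for supply $\lambda$, with polynomial support, and let $\omega$ be a nonnegative weight function on its support. One can find in polynomial time a packing whose weight $A$ is at least every single weight $\omega(i,S)$ and satisfies*

$$\sum_{i,S}x_{i,S}\,\omega(i,S)\le\min\{n,\ 1+2\lambda\sqrt m\}\cdot A .$$

*Proof.* The case of empty support is trivial. Call $(i,S)$ *short* if $|S|\le\sqrt m$ and *long* otherwise. We return the heavier of two packings. The first is a single element of maximum weight. The second is built by scanning the short elements in nonincreasing order of weight, and accepting each one that shares no buyer and no item with those accepted before.

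The total mass of $x$ is at most $n$, so the first packing gives the bound $nA$.

The long elements have total mass at most $\lambda m/\sqrt m=\lambda\sqrt m$. They therefore contribute at most $\lambda\sqrt m\,A$ to the sum.

Charge each accepted short element to itself. Charge each rejected one to an earlier accepted element with which it shares a buyer or an item. Every element is then charged to one of at least its own weight. The mass charged to an accepted element $(i,S)$ is at most $1+\lambda|S|\le1+\lambda\sqrt m$. Hence the short elements contribute at most $(1+\lambda\sqrt m)A$. $\square$

We can now prove the upper bounds.

**Theorem 11.** *For every market $\Gamma$ given by value and demand oracles, one can compute in deterministic polynomial time*

1. *a solution with $\mathsf{SW}\ge W(\Gamma)/\min\{n,2\sqrt m+1\}$, and*
2. *a solution with $\mathsf{REV}\ge W(\Gamma)/\rho$, where*
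$$\rho=1+H_m+\sum_{t=1}^m\min\Big\{\frac{n-1}t,\frac2{\sqrt m}\Big\}.$$

*We always have $\rho\le2\sqrt m+\ln m+2$. If $n\le\sqrt m$, then $\rho\le\tau+4n$.*

*Proof.* Every allocation is feasible for supply $1$, so $W(\Gamma)\le F(1)$. For part 1, solve the program with $\lambda=1$ and apply Lemma 10 with $\omega(i,S)=v_i(S)$.

For part 2, let $\lambda_t=t/(m+1)$. For each $t=1,\dots,m$, solve the program with supply $\lambda_t$, and apply Lemma 10 with $\omega(i,S)$ equal to the dual price of $S$. This gives $m$ solutions. Return one of maximum revenue, and call its revenue $A$.

Let $R_t$ be the quantity $R$ of Lemma 9 for supply $\lambda_t$. Since $\lambda_t\sqrt m\le t/\sqrt m$, Lemma 10 gives

$$R_t\le\Big(1+\min\Big\{n-1,\frac{2t}{\sqrt m}\Big\}\Big)A .$$

For $t=1$, the total mass is below $1$ and every bundle in the support has price at most $A$. So part 3 of Lemma 9 gives $F(\lambda_1)=R_1\le A$. Part 2 gives $F(\lambda_{t+1})-F(\lambda_t)\le R_t/t$. Since $\lambda_{m+1}=1$, summing yields

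$$F(1)\le A+\sum_{t=1}^m\frac{R_t}t\le\rho A .$$

It remains to estimate $\rho$. Bounding each term of its sum by $2/\sqrt m$ gives $\rho\le2\sqrt m+\ln m+2$. If $n=1$, then $\rho=1+H_m\le\ln m+2=\tau+2$.

Now let $2\le n\le\sqrt m$. The summand is nonincreasing in $t$, and its two branches meet at $t=(n-1)\sqrt m/2\le m$. So the sum is at most

$$\int_0^m\min\Big\{\frac{n-1}t,\frac2{\sqrt m}\Big\}\,dt=(n-1)\ln\frac{2e\sqrt m}{n-1}\le(n-1)\ln\frac{\sqrt m}n+(n-1)\ln(2e)+1 .$$

Also $1+H_m\le2+2\ln\frac{\sqrt m}n+2\ln n$. Using $\ln n\le n-1$ and $\ln(2e)<2$, we conclude that $\rho\le\tau+3+4(n-1)\le\tau+4n$. $\square$

The proof explains the coefficient $\frac{n+1}2$. On a logarithmic scale, half of the supplies lie below $1/\sqrt m$, where the rounding loses almost nothing. For fixed $n$, the loss is $n$ on almost all of the other half. The two harmonic terms of the function $w_i$ in Section 3.1 correspond to these two halves.

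**Corollary 12.** *Assume $\mathsf P\ne\mathsf{NP}$. Let $n=n(m)$ be polynomially bounded and computable in time polynomial in $m$, and put $\bar n=\min\{n,\lfloor\sqrt m/2\rfloor\}$. The best polynomial time approximation ratio is $\Theta(\bar n)$ for $\mathsf{BPP}_{\mathsf{SW}}$ and $\Theta(\bar n\ln(m/\bar n^2))$ for $\mathsf{BPP}_{\mathsf{REV}}$.*

*If moreover $n=o(\sqrt m)$, then $\mathsf{BPP}_{\mathsf{REV}}$ can be approximated within $(1+o(1))\tau$, but not within $(1-\epsilon)\tau$ for any constant $\epsilon>0$.*

*Proof.* For the lower bounds, apply Theorem 3 with $\bar n$ buyers, and add $n-\bar n$ buyers whose valuation is zero.

The upper bounds follow from Theorem 11. If $n\le\sqrt m/2$, then $\ln(m/n^2)\ge\ln4$, so $\tau+4n\le4n\ln(m/n^2)$. If $n>\sqrt m/2$, both claimed ratios are $\Theta(\sqrt m)$.

Finally, let $n=o(\sqrt m)$, so that $n=o(\tau)$. For large $m$ we also have $\tau\ge\frac12\ln m$. This is immediate if $n\le m^{1/4}$, and otherwise $\tau\ge m^{1/4}\ln2$. The last statement now follows from Theorems 3 and 11. $\square$

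## 5. Results for Markets with Few Buyers

For constant $n$ we have $\tau=\frac{n+1}2\ln m-O(1)$. Theorems 3 and 11 then give the following.

**Corollary 13.** *Fix $n\ge1$ and $\epsilon>0$. On markets with $n$ buyers, $\mathsf{BPP}_{\mathsf{REV}}$ can be approximated in polynomial time within $\frac{n+1}2\ln m+O(1)$. Unless $\mathsf P=\mathsf{NP}$, neither this problem nor the market envy-free pricing problem for revenue can be approximated within $(\frac{n+1}2-\epsilon)\ln m$.*

For $n=1$ the two problems coincide, since excluding the buyer has the same effect as setting all prices to $\infty$. In this case the ratio of Theorem 11 is $1+H_m\le\ln m+2$.

Part 1 of Theorem 3 proves the conjecture of Bilò et al. (2022, Section 3.2) under market envy-freeness. Their result for two buyers also covers agent envy-freeness, to which Lemma 6 does not apply. We handle that case by placing a copy of their two-buyer gadget between every two buyers.

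**Theorem 14.** *Fix $k\ge2$ and $\alpha<k$. Unless $\mathsf P=\mathsf{NP}$, the pricing problem with $k$ buyers and monotone valuations cannot be approximated within $\alpha$ in polynomial time. This holds for both objectives and both notions of envy-freeness.*

*Proof.* Let $\phi$ be a 3SAT formula. Create an item $o_i$ for each buyer $i$. Also create an item $(i,j,\ell,c)$ for all buyers $i<j$, literals $\ell$ and clauses $c$. Buyer $i$ values a bundle $X$ at $1$ if the following conditions hold, and at $0$ otherwise:

- $o_i\in X$;
- for each $j>i$, there is an assignment $z$ such that $(i,j,\ell,c)\in X$ for all $\ell\notin z$ and all $c$;
- for each $j<i$ and each clause $c$, we have $(j,i,\ell,c)\in X$ for some $\ell\in c$.

These valuations are monotone. The conditions split into independent choices on disjoint sets of items, one for each variable or clause in each pair of buyers. So they can be tested, and a cheapest bundle of value $1$ can be found, in polynomial time. Comparing that bundle with $\emptyset$ answers a demand query.

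Suppose that $z$ satisfies $\phi$. Use $z$ in the second condition and literals of $z$ in the third. This gives $k$ pairwise disjoint bundles of value $1$. Price each $o_i$ at $1$ and all other items at $0$. The outcome is market envy-free, hence agent envy-free, and has $\mathsf{REV}=\mathsf{SW}=k$.

Conversely, suppose that buyers $i<j$ hold disjoint bundles of value $1$. The assignment that $i$ uses for $j$ must then contain a literal of every clause, so $\phi$ is satisfiable. Thus, if $\phi$ is unsatisfiable, every envy-free outcome has $\mathsf{REV}\le\mathsf{SW}\le1$. An $\alpha$-approximation distinguishes the two cases. $\square$

## 6. Final Remarks and Future Work

Our results also determine how much welfare a seller can turn into revenue with preselection and unlimited computation. For $n\le\sqrt m/2$, the worst-case ratio between $W(\Gamma)$ and the optimum of $\mathsf{BPP}_{\mathsf{REV}}$ lies between $\tau-4n$ and $\tau+4n$. The upper bound is Theorem 11. For the lower bound, take $\Gamma_{\mathcal A}$ with $\nu=1$ and the second choice of parameters in Lemma 8. Its disjoint prizes give $W\ge nV>\tau-4n$, while its revenue is at most $1$.

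For $n\le\sqrt m/2$, our bounds for revenue differ by an additive term $O(n)+\epsilon\ln m$. In the oracle model this shrinks to $O(n+\ln\ln m)$, by Theorem 4 with $\nu=\lceil\ln^2m\rceil$. It remains open to find the exact constant in front of $\sqrt m$ when $n$ is large, and to determine the thresholds for restricted classes such as submodular or subadditive valuations.
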